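\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\SigP}{\ensuremath{\Sigma_2^P}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\coNP}{\textbf{coNP}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Existence of Evolutionarily Stable Strategies Is \SigP-Hard to Decide for Any Two Payoff Values and Under Independent Relative Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robust \SigP-hardness of ESS existence}
\institute{}
\maketitle

\begin{abstract}
An \emph{evolutionarily stable strategy} (ESS) is a symmetric Nash equilibrium that repels every sufficiently small group of mutants. Conitzer proved that deciding whether a symmetric two-player game has an ESS is \SigP-complete. Melissourgos and Spirakis proved that \coNP-hardness survives when the three payoff values of a reduction vary in intervals that shrink with the instance, provided that equal entries move together. We give a \SigP-hardness reduction with three values $\tau,\lambda,\rho$ that is valid whenever $\tau,\lambda<\rho$. In particular, the problem is \SigP-complete for win-lose games. We then let every nonzero entry of an $N\times N$ payoff matrix vary independently, positive entries by a factor of up to $\alpha$ and negative entries by a factor of up to $\beta$. For every fixed $\varepsilon>0$, the problem stays \SigP-hard when $\alpha\beta\le N^{1/3-\varepsilon}$ and \coNP-hard when $\alpha\beta\le N^{1-\varepsilon}$. Unless $\NP=\coNP$, the exponent $1$ in the last bound is optimal, and no \coNP-hardness reduction tolerates independent perturbations of all entries, zeros included.
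\end{abstract}

\section{Introduction}

\subsection{Concepts of Evolutionary Stability and Perturbed Payoffs}

Evolutionary game theory describes a large population whose members meet in random pairs, play a symmetric game, and reproduce according to their payoffs. Maynard Smith and Price~\cite{SP} called a behaviour \textbf{evolutionarily stable} if a population that has adopted it drives out any sufficiently rare alternative. There are two ways in which a mutant can be driven out. It may do worse than the incumbents when it meets an incumbent. Or it may tie in those meetings and do worse than the incumbents when it meets another mutant.

Some games have no evolutionarily stable strategy (ESS), and it is hard to tell which. However, payoffs that measure fitness are seldom known exactly, while hardness proofs tend to use carefully tuned numbers. We ask how much of the hardness is left when the numbers are not under the control of the reduction.

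\paragraph{An example.} Suppose that the birds of a colony are either \emph{Quiet} or \emph{Loud}, and that a meeting has no effect on fitness unless both birds are loud, in which case they attract a predator. The payoffs of the row bird are
\[
\begin{array}{c|cc}
 & \textit{Quiet} & \textit{Loud}\\ \hline
\textit{Quiet} & 0 & 0\\
\textit{Loud} & 0 & -1
\end{array}
\]
Here \emph{Quiet} is an ESS, and it remains one if the loss is really $-100$. But if a loud bird gains anything at all from meeting a quiet one, then \emph{Quiet} is not even an equilibrium. A large error in a magnitude may thus be harmless while a small error in a tie is not. We will see the same distinction in the complexity of the problem.

\subsection{Previous Work}

Let \textsc{ess} be the problem of deciding whether a symmetric two-player game has an ESS. Etessami and Lochbihler~\cite{EL} proved that it is \NP-hard and \coNP-hard and that it lies in \SigP. They also proved that the existence of a \emph{regular} ESS, one with no best responses outside its support, is \NP-complete. Nisan~\cite{NN} raised the lower bound to \textbf{coDP}-hardness. Conitzer~\cite{VC} established \SigP-completeness by a reduction from the complement of the \textsc{minmax-clique} problem of Ko and Lin~\cite{KL}. His payoff values depend on the instance and are chosen so that certain expected payoffs agree exactly. Blanc and Hansen~\cite{BH} treat games with more players.

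Melissourgos and Spirakis~\cite{MeS} introduced \emph{robust} reductions. They partition the entries of the payoff matrix into three classes, with values $\tau,\lambda,\rho$. Their main theorem says that a reduction from the complement of \textsc{clique} stays valid when each of the three values moves within an interval. For a graph with $n$ vertices and target clique size $k$, the intervals for $\tau$ and $\rho$ are shorter than $n^{-2}$, and the one for $\lambda$ is shorter than $k^{-3}$. Throughout these intervals $\tau,\lambda<1<\rho$. All entries of a class have to keep a common value, and the conclusion is \coNP-hardness.

In the other direction, Hart, Rinott and Weiss~\cite{HRW} proved that large games with independent, identically distributed, light-tailed continuous payoffs have an ESS with high probability. Perturbations that preserve zeros, or that are relative to the size of each entry, were suggested by Spielman and Teng~\cite{ST} as models for smoothed analysis. We use an adversarial version of that idea. For Nash equilibria, the hardness of decision problems in symmetric games with two payoff values was studied by Bil\`o and Mavronicolas~\cite{BM}.

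\subsection{Our Results}

We strengthen the theorem of~\cite{MeS} in the complexity class, in the range of the values, and in the number of values that may vary independently.

First, we give a \SigP-hardness reduction with three classes that is valid for \emph{all} $\tau,\lambda<\rho$. The entries of the class $\tau$ may even differ from each other. This region does not depend on the instance and contains all the ranges of~\cite{MeS}. Setting $\tau=\lambda$ shows that Conitzer's theorem holds for games with any two prescribed distinct rational payoff values.

Second, we let every nonzero entry vary on its own. Positive entries may be multiplied by any factor in $[1,\alpha]$ and negative entries by any factor in $[1,\beta]$, while zeros stay zero. For games with $N$ strategies and any fixed $\varepsilon>0$, we prove \SigP-hardness when $\alpha\beta\le N^{1/3-\varepsilon}$, and \coNP-hardness when $\alpha\beta\le N^{1-\varepsilon}$. The permitted relative error therefore grows with the game.

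Third, we prove limits that apply to every reduction. For any fixed $\alpha>1$, once $\beta$ exceeds a suitable constant times $N$, only languages in \NP{} have robust reductions to \textsc{ess}. The same holds if all entries vary independently in intervals of positive length, however short. So, unless $\NP=\coNP$, our range for \coNP-hardness is optimal up to a factor $O(N^{\varepsilon})$, and some entries must be exempt from independent perturbation. We do not claim that the exponent $1/3$ is optimal.

Section~\ref{sec:robust} defines robustness and gives the first reduction. Section~\ref{sec:independent} treats independent perturbations. Section~\ref{sec:main} derives the main theorem, and Section~\ref{sec:conclusions} lists open questions.

\subsection{Definitions and Notation}

\subsubsection{Background from game theory.}
We identify a symmetric two-player game with the $N\times N$ payoff matrix $W$ of its row player. A \emph{strategy} is a probability vector $x\in\mathbb{R}^N$, its support is $\supp(x)$, and $x(S)=\sum_{i\in S}x_i$. The unit vectors are denoted by $e_i$. The \emph{extended support} $\ext(x)$ is the set of indices $i$ that maximise $(Wx)_i$. We call $x$ an \emph{equilibrium} if $\supp(x)\subseteq\ext(x)$.

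\begin{definition}[Evolutionarily stable strategy]
An equilibrium $x$ is an ESS if $x^\top Wy>y^\top Wy$ for every strategy $y\ne x$ with $\supp(y)\subseteq\ext(x)$.
\end{definition}

Adding a constant to all payoffs, or multiplying them all by a positive constant, does not change the set of ESSs. Call a vector $z\neq0$ \emph{admissible at $x$} if its coordinates sum to zero, vanish outside $\ext(x)$, and are nonnegative outside $\supp(x)$. The following criterion is standard; see~\cite{Bo,Ha}.

\begin{lemma}\label{lem:cone}
An equilibrium $x$ is an ESS if and only if $z^\top Wz<0$ for every $z$ admissible at $x$. In particular, if $x$ is an ESS, $i\in\supp(x)$ and $j\in\ext(x)\setminus\{i\}$, then
\begin{equation}\label{eq:pair}
W_{ii}+W_{jj}<W_{ij}+W_{ji}.
\end{equation}
\end{lemma}

\begin{proof}
The admissible vectors are the positive multiples of the vectors $y-x$, where $y\neq x$ is a strategy supported in $\ext(x)$. For such $y$ we have $(y-x)^\top Wx=0$, so $(y-x)^\top W(y-x)=y^\top Wy-x^\top Wy$. For \eqref{eq:pair}, take $z=e_j-e_i$. \qed
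\end{proof}

\subsubsection{Background from graph theory.}
We write $\omega(G)$ for the largest size of a clique in $G=(V,E)$, and $A_G$ for the adjacency matrix of $G$.

\begin{theorem}[Motzkin and Straus~\cite{MoS}]\label{thm:MS}
If $\omega(G)\le d$, then $y^\top A_Gy\le(1-1/d)\,y(V)^2$ for every vector $y\ge0$.
\end{theorem}

\begin{theorem}[Alon~\cite{Al}]\label{thm:alon}
Fix an even $\Delta\ge4$. For all sufficiently large $m$ one can construct, in time polynomial in $m$, a $\Delta$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt\Delta$.
\end{theorem}

\subsubsection{Background from complexity theory.}
In the problem $\exists$\textsc{unsat} we are given a 3-CNF formula $\varphi(\xi,\eta)$ in two blocks of variables. The question is whether some assignment $\xi$ makes $\varphi(\xi,\cdot)$ unsatisfiable. This problem is \SigP-complete~\cite{St}. Section~\ref{sec:independent} and the main theorem also use two results on hardness of approximation.

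\begin{theorem}[H\aa stad~\cite{Hs}, Zuckerman~\cite{Zu}]\label{thm:clique}
For every fixed $\theta\in(0,1/2)$, it is \NP-hard to distinguish graphs with $\omega(G)\ge|V|^{1-\theta}$ from graphs with $\omega(G)\le|V|^{\theta}$.
\end{theorem}

The second result is Chan's theorem~\cite{Ch} for the Hadamard predicate, which has arity $q$ and $q+1$ satisfying assignments. We need it with a \emph{universal factor graph}, a notion due to Feige and Jozeph~\cite{FJ}. The \emph{scope} of a constraint is the tuple of variables that it reads.

\begin{theorem}[Austrin, Brown-Cohen and H\aa stad~\cite{ABH}]\label{thm:ufg}
Fix $q\ge3$ with $q+1$ a power of two. There is a polynomial-time map from 3-CNF formulas to lists of Boolean constraints of arity $q$, with repetitions allowed, that has the following properties.
\begin{enumerate}
\item If the formula is satisfiable, some assignment satisfies at least a fraction $3/4$ of the constraints.
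\item Otherwise, no assignment satisfies more than a fraction $(q+2)2^{-q}$.
\item The number of constraints and their scopes depend only on the size of the formula (its numbers of variables and clauses).
\end{enumerate}
\end{theorem}

\section{Robust Reductions}\label{sec:robust}

We state the notion of~\cite{MeS} in a form that covers several kinds of perturbation.

\begin{definition}[Robust reduction]
A robust reduction from a language $\Lambda$ to \textsc{ess} maps each instance, in polynomial time, to a description of a nonempty set of real $N\times N$ matrices. If the instance is in $\Lambda$, every matrix of the set must have an ESS. Otherwise, no matrix of the set may have one.
\end{definition}

In~\cite{MeS}, the set is described by a partition of the entries and a range for the common value of each class. We also consider the following sets.

\begin{definition}[Independent perturbations]
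For a rational matrix $A$ and $\alpha,\beta\ge1$, let $\Rel(A;\alpha,\beta)$ be the set of all real matrices $W$ with
\[
W_{ij}\in
\begin{cases}
[A_{ij},\alpha A_{ij}] & \text{if } A_{ij}\ge0,\\
[\beta A_{ij},A_{ij}] & \text{if } A_{ij}<0.
\end{cases}
\]
A robust reduction is \emph{$(\alpha,\beta)$-robust} if it outputs a matrix $A$ and its set is $\Rel(A;\alpha,\beta)$. It is \emph{fully robust} if it outputs, for every entry, an interval of positive length with rational endpoints, and its set is the product of these intervals.
\end{definition}

The parameters $\alpha$ and $\beta$ may depend on the order $N$ of $A$. We always assume that they are rational and computable in time polynomial in $N$.

\subsection{A Reduction from $\exists$\textsc{unsat} with Three Free Values}

As in~\cite{VC}, the incumbents will encode the existential choice and the mutants will encode a counterexample to it. We also use duplicated strategies, as in~\cite{EL,VC}, to keep the mutants out of the support of an ESS. The new ingredient is a cyclic arrangement of the strategies, which produces the necessary ties without any tuned value.

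Let $\varphi(\xi,\eta)$ have $n\ge1$ variables $\xi_0,\dots,\xi_{n-1}$ in its first block, and $m$ clauses. By adding unused variables and repeating clauses we may assume that $m=2n$. Index the clauses by $i\in\mathbb{Z}_m$. For every $i\in\mathbb{Z}_m$ there are two \emph{groups} of pure strategies, and every strategy carries a literal.
\begin{itemize}
\item The group $\cA_i$ has two strategies, carrying $\xi_{i\bmod n}$ and $\neg\xi_{i\bmod n}$. Thus $\cA_i$ and $\cA_{i+n}$ belong to the same variable.
\item The group $\cB_i$ has two strategies, called \emph{twins}, for each literal of clause $i$. Both twins carry that literal.
\end{itemize}
Let $\cA=\bigcup_i\cA_i$ and $\cB=\bigcup_i\cB_i$. We partition the entries $(s,t)$ as follows.
\begin{itemize}
\item The \emph{$\lambda$-entries} are those of the blocks $\cA_i\times\cA_i$, $\cB_i\times\cB_i$, $\cB_i\times\cA_i$ and $\cA_{i+1}\times\cB_i$, for $i\in\mathbb{Z}_m$.
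\item The \emph{$\tau$-entries} are the other entries $(s,t)\notin\cA\times\cB$ for which $s$ and $t$ carry complementary literals.
\item All remaining entries are \emph{$\rho$-entries}.
\end{itemize}

\begin{theorem}\label{thm:three}
Let $\lambda<\rho$. Let $W$ be any matrix whose $\lambda$-entries equal $\lambda$, whose $\rho$-entries equal $\rho$, and whose $\tau$-entries are smaller than $\rho$ but not necessarily equal. Then $W$ has an ESS if and only if $\varphi(\xi,\cdot)$ is unsatisfiable for some $\xi$.
\end{theorem}

\begin{proof}
We work with the costs $C_{st}=(\rho-W_{st})/(\rho-\lambda)$, which the players minimise. The cost is $1$ on $\lambda$-entries, $0$ on $\rho$-entries, and positive on $\tau$-entries.

For a strategy $y$, put $a_i=y(\cA_i)$ and $b_i=y(\cB_i)$. Let $\kappa(y)\ge0$ be the sum of $C_{st}y_sy_t$ over the $\tau$-entries. Then
\begin{align}
y^\top Cy&=\sum_i\bigl(a_i^2+b_i^2+b_ia_i+a_{i+1}b_i\bigr)+\kappa(y)\notag\\
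&=\frac12\sum_i(a_i+b_i)^2+\frac12\sum_i(b_i+a_{i+1})^2+\kappa(y)\ \ge\ \frac1m.\label{eq:cycle}
\end{align}
The inequality is Cauchy--Schwarz, since the numbers $a_i+b_i$ sum to $1$, as do the numbers $b_i+a_{i+1}$. Equality holds exactly when all these numbers equal $1/m$ and $\kappa(y)=0$. Equivalently,
\begin{equation}\label{eq:equality}
\text{all $a_i$ are equal,\quad all $b_i$ are equal,\quad and }\kappa(y)=0.
\end{equation}

For an assignment $\xi$, let $x^\xi$ be the uniform distribution on the $m$ strategies of $\cA$ whose literals are true under $\xi$.

\paragraph{Claim 1. Every ESS is of the form $x^\xi$.}
Let $x$ be an ESS, with group masses $a_i$ and $b_i$. All entries within a group are equal. By \eqref{eq:pair}, therefore, a group that contains some $s\in\supp(x)$ contains no other member of $\ext(x)$.

In particular, $\supp(x)$ contains at most one member of $\cA_{i+n}$. Each of the two rows of $\cA_i$ has exactly one $\tau$-entry, and these lie in different columns of $\cA_{i+n}$. So one of the two rows has no $\tau$-entry in the columns of $\supp(x)$, and its cost against $x$ is $a_i+b_{i-1}$. These $m$ costs sum to $1$. Since $x$ is an equilibrium, $x^\top Cx\le1/m$. Hence $x$ satisfies \eqref{eq:equality}, and there is no $\tau$-entry in $\supp(x)\times\supp(x)$.

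Suppose that some $s\in\cB$ is in $\supp(x)$. The rows of $s$ and of its twin have entries of the same class in every column. Neither row has a $\tau$-entry in the columns of $\supp(x)$, so the rows agree on those columns. Thus the twin is in $\ext(x)$, a contradiction.

It follows that $b_i=0$ and $a_i=1/m$ for all $i$, and that $x$ uses exactly one strategy of each $\cA_i$. Since $\kappa(x)=0$, its choices in $\cA_i$ and $\cA_{i+n}$ carry the same literal. This proves the claim.

\paragraph{Claim 2. The strategy $x^\xi$ is an ESS if and only if $\varphi(\xi,\cdot)$ is unsatisfiable.}
Call a strategy \emph{live} if its literal belongs to the block $\eta$ or is true under $\xi$. Every row has exactly one $\lambda$-entry in the columns of $\supp(x^\xi)$. A live row has no $\tau$-entry in these columns. A row of $\cA_i$ or $\cB_i$ that is not live has at least one, because the complement of its literal occurs in $\supp(x^\xi)$ in two groups, and one of them differs from $\cA_i$. So live strategies have cost $1/m$ against $x^\xi$, and all others have a larger cost. Hence $x^\xi$ is an equilibrium, and $\ext(x^\xi)$ is the set of live strategies.

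In the rows of $\supp(x^\xi)$, every live column has exactly one $\lambda$-entry and no $\tau$-entry. Thus $(x^\xi)^\top Cy=1/m$ for every strategy $y$ with live support. By \eqref{eq:cycle}, $x^\xi$ fails to be an ESS exactly when some such $y\ne x^\xi$ satisfies \eqref{eq:equality}.

Suppose that such a $y$ exists. The common value of the $b_i$ is positive, since otherwise $y=x^\xi$. Choose a member of $\supp(y)$ in every $\cB_i$. The chosen strategies are live, and since $\kappa(y)=0$, no two of them carry complementary literals. So some assignment $\eta$ makes all their literals true, and $\varphi(\xi,\cdot)$ is satisfiable.

Conversely, suppose that $\varphi(\xi,\eta)$ is true. Choose in every $\cB_i$ one strategy with a true literal. The uniform distribution on these $m$ strategies has live support, differs from $x^\xi$, and satisfies \eqref{eq:equality}. This proves Claim 2, and with it the theorem. \qed
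\end{proof}

\subsection{A Consequence for Prescribed Payoff Values}

\begin{corollary}\label{cor:winlose}
For every finite set of at least two rational numbers, \textsc{ess} is \SigP-complete on games whose payoffs all belong to that set. In particular, it is \SigP-complete for payoffs in $\{0,1\}$.
\end{corollary}

\begin{proof}
Take two elements $\lambda<\rho$ of the set, and give every $\tau$-entry the value $\lambda$ in Theorem~\ref{thm:three}. Membership in \SigP{} is proved in~\cite{EL}. \qed
\end{proof}

A game with only one payoff value has an ESS exactly when $N=1$. So the corollary settles the complexity for every finite set of permitted rational values.

\section{Extending Robustness to Independent Perturbations}\label{sec:independent}

Theorem~\ref{thm:three} needs two classes of equal entries. We now keep only one such class, and normalise its value to zero.

\subsection{A Reduction from Labelled Graphs}

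A \emph{labelled graph} is a graph $G=(V,E)$ together with $n\ge0$ Boolean variables and, for each vertex, a set of literals called its \emph{label}. For an assignment $\zeta$, a vertex is \emph{active} if all literals of its label are true. The active vertices induce a subgraph $G_\zeta$. Minimising $\omega(G_\zeta)$ over $\zeta$ is a variant of \textsc{minmax-clique}~\cite{KL}.

Given a labelled graph, an integer $d\ge1$ and rationals $\alpha,\beta\ge1$, put
\[
D=2\alpha n,\qquad L=2\alpha d,\qquad M=2\alpha^2+2\beta L+\alpha\beta D.
\]
The pure strategies are a special strategy $a$, the $2n$ literals, the vertices, and a set $R=\{r_i:i\in\mathbb{Z}_3\}$. Thus $N=|V|+2n+4$. Define the matrix $A$ as follows, where $\ell$ is a literal and $v,w\in V$.
\begin{itemize}
\item $A_{\ell,a}=1$, \ $A_{\ell,\ell}=-D$ \ and \ $A_{\ell,\neg\ell}=-M$.
\item $A_{v,\ell}=-1$ if $\neg\ell$ is in the label of $v$.
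\item $A_{v,w}=1$ if $\{v,w\}\in E$, and $A_{v,w}=-L$ otherwise, including when $v=w$.
\item $A_{r_i,v}=2\alpha$ \ and \ $A_{v,r_i}=-M$.
\item $A_{r_i,r_i}=-L$, \ $A_{r_{i+1},r_i}=1$ \ and \ $A_{r_i,r_{i+1}}=-M$.
\item All other entries, including the whole row of $a$, are $0$.
\end{itemize}

The block $V\times V$ uses the Motzkin--Straus theorem in the manner of~\cite{EL}. The other blocks deal with two difficulties caused by independent perturbations. First, the probabilities in a mixed ESS move with the payoffs, which would normally destroy the ties between incumbents and mutants. Here the row of $a$ holds the equilibrium payoff at zero, so the ties persist. Second, duplicated strategies do not stay duplicates. Their role is taken by $R$, which forms a rock-paper-scissors cycle.

\begin{theorem}\label{thm:labelled}
Let $W\in\Rel(A;\alpha,\beta)$. If $\omega(G_\zeta)\le d$ for some $\zeta$, then $W$ has an ESS. If $\omega(G_\zeta)\ge3\alpha\beta d$ for every $\zeta$, then $W$ has no ESS.
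\end{theorem}

\begin{proof}
For $r\in R$ and $s\in(V\cup R)\setminus\{r\}$, the choice of $M$ gives
\begin{equation}\label{eq:guard}
W_{rs}+W_{sr}\le2\alpha^2-M\le-2\beta L\le W_{rr}+W_{ss}.
\end{equation}

\paragraph{Case 1: $\omega(G_\zeta)\le d$ for some $\zeta$.}
Let $Z$ be the set of the $n$ literals that are true under $\zeta$. Let $x$ be the strategy with support $\{a\}\cup Z$ determined by
\[
x_\ell=\frac{W_{\ell a}}{|W_{\ell\ell}|}\,x_a\ \ge\ \frac{x_a}{\beta D}\qquad(\ell\in Z).
\]
Against $x$, the strategy $a$ and the literals of $Z$ earn $0$. A false literal earns at most $\alpha x_a-Mx_a/(\beta D)<0$, and an inactive vertex also earns a negative amount. Let $T$ consist of $R$ and the active vertices. The rows of $T$ vanish on $\supp(x)$. Hence $x$ is an equilibrium with $\ext(x)=\{a\}\cup Z\cup T$.

Let $z$ be admissible at $x$, and let $y\ge0$ be its restriction to $T$. Put $u=\sum_{\ell\in Z}|z_\ell|$ and $t=y(T)$. Then $|z_a|\le u+t$, so $(u,t)\ne(0,0)$. We have
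\[
z^\top Wz=\sum_{\ell\in Z}\bigl(W_{\ell a}z_\ell z_a+W_{\ell\ell}z_\ell^2\bigr)+y^\top W_{TT}\,y.
\]
By Cauchy--Schwarz, $D\sum_{\ell\in Z}z_\ell^2\ge2\alpha u^2$. So the sum over $Z$ is at most $\alpha u(u+t)-2\alpha u^2$.

Regard $T$ as the graph $G_\zeta$ with three isolated vertices added. Its clique number is at most $d$. The entries of $(W_{TT}+W_{TT}^\top)/2$ are at most $\alpha$ on edges. By construction and by \eqref{eq:guard}, they are at most $-L$ on all other ordered pairs, including the diagonal. By Theorem~\ref{thm:MS}, the sum of $y_iy_j$ over those other pairs is at least $t^2/d$. Therefore $y^\top W_{TT}\,y\le\alpha t^2-Lt^2/d=-\alpha t^2$. Altogether,
\[
z^\top Wz\le-\alpha\,(u^2-ut+t^2)<0,
\]
and $x$ is an ESS by Lemma~\ref{lem:cone}.

\paragraph{Case 2: $\omega(G_\zeta)\ge3\alpha\beta d$ for every $\zeta$.}
Suppose that $x$ is an ESS. We first determine its support.

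If $r_i\in\supp(x)$, then by \eqref{eq:pair} and \eqref{eq:guard} the support contains no other member of $V\cup R$. But then $(Wx)_{r_i}<0<(Wx)_{r_{i+1}}$, which is impossible. So $x(R)=0$.

If a vertex $v$ is in $\supp(x)$, then $(Wx)_v\le\alpha x(V)<2\alpha x(V)\le(Wx)_{r_0}$, which is again impossible. So $x(V)=0$.

For every literal $\ell$ we have $W_{\ell,\neg\ell}+W_{\neg\ell,\ell}\le-2M\le-2\beta D\le W_{\ell,\ell}+W_{\neg\ell,\neg\ell}$. By \eqref{eq:pair}, the support contains no two complementary literals. If $x_a=0$, a literal $\ell$ of the support earns $W_{\ell\ell}x_\ell<0$, which is less than $a$ earns. So $x_a>0$, and the equilibrium payoff is $0$. If neither $\ell$ nor $\neg\ell$ were in the support, then $\ell$ would earn $W_{\ell a}x_a>0$. Hence $\supp(x)$ consists of $a$ and the true literals of some assignment $\zeta$.

The vertices of $G_\zeta$ earn $0$ against $x$, so they belong to $\ext(x)$. Let $y$ be uniform on a clique of $G_\zeta$ of size $k\ge3\alpha\beta d\ge\beta L+1$. The rows of $\supp(x)$ vanish on $V$, so
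\[
y^\top Wy\ge\frac{k-1-\beta L}{k}\ge0=x^\top Wy.
\]
This contradicts the assumption that $x$ is an ESS. \qed
\end{proof}

\subsection{Hard Labelled Graphs}

To obtain \SigP-hardness from Theorem~\ref{thm:labelled}, we need a large gap between its two cases. We use the consistency graph of Feige et al.~\cite{FGLSS}, amplified by expander walks as in Alon et al.~\cite{AFWZ}. The universal factor graph ensures that the existential variables decide only which vertices are active and have no influence on the edges.

\begin{lemma}\label{lem:gap}
Fix $\varepsilon\in(0,1/3)$. From an instance of $\exists$\textsc{unsat} one can compute in polynomial time a labelled graph with $n$ variables and an integer $d\ge1$ such that, for $N=|V|+2n+4$:
\begin{enumerate}
\item on yes-instances, $\omega(G_\zeta)\le d$ for some $\zeta$;
\item on no-instances, $\omega(G_\zeta)\ge3N^{1/3-\varepsilon}d$ for every $\zeta$.
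\end{enumerate}
\end{lemma}

\begin{proof}
Choose a constant $q\ge3$, with $q+1$ a power of two, so large that
\begin{equation}\label{eq:q}
\frac{2^q}{2q+10}\ge3\cdot2^{(3q+1)(1/3-\varepsilon)}.
\end{equation}
Let $\varphi(\xi,\eta)$ be the instance. For an assignment $\xi$, let $\varphi_\xi$ be $\varphi$ together with clauses that force the first block to equal $\xi$. The formulas $\varphi_\xi$ differ only in the signs of their literals. So Theorem~\ref{thm:ufg} maps them to lists $I_\xi$ of $m$ constraints whose scopes do not depend on $\xi$.

Since that map runs in polynomial time, we can build in polynomial time a Boolean circuit of fan-in at most two with input $\xi$ and the following output gates. For each $c\in\{1,\dots,m\}$ and $\sigma\in\{0,1\}^q$, the gate $o_{c,\sigma}$ is true exactly when constraint $c$ of $I_\xi$ accepts $\sigma$. The $n$ variables of our labelled graph are the inputs and gates of this circuit. An assignment $\zeta$ to them is \emph{correct} if it is the computation of the circuit on some input $\xi$.

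\paragraph{Counting walks.}
Put $\Delta=4^q$. By repeating all constraints equally often, we may assume that $m$ is large enough for Theorem~\ref{thm:alon}. Let $X$ be the adjacency matrix of the resulting $\Delta$-regular graph on $\{1,\dots,m\}$. Let $j$ be the least even integer with $2^j\ge2^qm+8nm+2n+4$, and put
\[
d=m\bigl(2^q(q+5)\bigr)^j,\qquad k=m(\Delta/2)^j.
\]
For a set $B$ of constraints, let $X_B$ be $X$ with the rows and columns outside $B$ replaced by zeros. The number of walks of $j$ steps that stay in $B$ is $\mathbf1^\top X_B^j\mathbf1$.

Suppose that $|B|\le(q+2)2^{-q}m$. Every unit vector $f$ supported in $B$ satisfies
\[
|f^\top Xf|\le\frac{\Delta(\mathbf1^\top f)^2}{m}+3\sqrt\Delta\le\frac{\Delta|B|}{m}+3\cdot2^q\le2^q(q+5).
\]
This bounds the spectral norm of $X_B$, so at most $d$ walks stay in $B$.

Suppose instead that $|B|\ge3m/4$. Then $\mathbf1^\top X_B\mathbf1\ge\Delta m-2\Delta(m-|B|)\ge\Delta m/2$. Since $j$ is even, Jensen's inequality in an orthonormal eigenbasis of $X_B$ gives $\mathbf1^\top X_B^j\mathbf1/m\ge(\mathbf1^\top X_B\mathbf1/m)^j$. So at least $k$ walks stay in $B$.

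\paragraph{The graph.}
A \emph{main vertex} consists of a walk of $j$ steps and an assignment to the variables in the scopes of the constraints on that walk. For each constraint $c$ on the walk, its label contains $o_{c,\sigma}$, where $\sigma$ is the restriction of the assignment to the scope of $c$. Two distinct main vertices are adjacent if their assignments agree on all common variables.

In addition, for every gate, and every assignment to that gate and its predecessors that violates the gate, we add a separate clique of size $k$. Each of its vertices is labelled by the literals that describe this violating assignment.

There are at most $m\Delta^j2^{q(j+1)}=2^qm\,2^{3qj}$ main vertices, and at most $8nk\le8nm\,2^{3qj}$ other vertices. Hence $N\le2^{(3q+1)j}$, which is polynomial in the size of $\varphi$. By \eqref{eq:q},
\[
\frac kd=\Bigl(\frac{2^q}{2q+10}\Bigr)^j\ge3N^{1/3-\varepsilon}.
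\]

\paragraph{Clique numbers.}
If $\zeta$ is not correct, one of the added cliques is active, so $\omega(G_\zeta)\ge k$.

Let $\zeta$ be correct, with input $\xi$. Then only main vertices are active. The vertices of a clique of $G_\zeta$ have distinct walks. Their assignments extend to one global assignment, which satisfies all constraints of $I_\xi$ on those walks. Conversely, a global assignment gives a clique of $G_\zeta$ with one vertex for each walk that stays among its satisfied constraints. By the two counts above, $\omega(G_\zeta)\le d$ if $\varphi_\xi$ is unsatisfiable, and $\omega(G_\zeta)\ge k$ if it is satisfiable. Both assertions follow. \qed
\end{proof}

\subsection{Limits of Robustness}

We now show that sufficiently wide perturbations remove the need to examine all mutants. If an equilibrium resists the mutants that use a bounded number of new pure strategies, then in a suitably perturbed game it resists every mutant. Fix a rational $\alpha>1$, and put
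\[
h=1+\Bigl\lceil\frac4{\alpha-1}\Bigr\rceil,\qquad
\gamma=\frac{\alpha-1}{4\alpha},\qquad
c_\alpha=4+\frac2\gamma=4+\frac{8\alpha}{\alpha-1}.
\]

\begin{lemma}\label{lem:local}
Let $H,P,Q$ be symmetric matrices of order at most $N$. Assume that $P$ and $Q$ have nonnegative entries and that $2H_{ij}\le H_{ii}+H_{jj}$ for all $i,j$. Let $\beta\ge c_\alpha N$, and put
\[
F=H+P-Q,\qquad F'=H+P/\alpha-\beta Q.
\]
If $y^\top Fy<0$ for every nonzero $y\ge0$ with at most $h$ nonzero coordinates, then $y^\top F'y<0$ for every nonzero $y\ge0$.
\end{lemma}

\begin{proof}
Put $\delta_i=\sqrt{-F_{ii}}>0$. The hypothesis, applied to $e_i/\delta_i+e_j/\delta_j$, gives $F_{ij}\le\delta_i\delta_j$. We also have
\begin{equation}\label{eq:sample}
y^\top Fy\le\frac{(\delta^\top y)^2}{h-1}\qquad\text{for all }y\ge0.
\end{equation}
This is a weighted form of the grid approximation for quadratic forms on a simplex~\cite{BdK}. To prove it, scale a nonzero $y$ so that $\delta^\top y=1$. Let $w$ be the sum of $h$ independent random vectors, each equal to $e_i/\delta_i$ with probability $\delta_iy_i$. Each of them has mean $y$, so $0>\mathbb{E}[w^\top Fw]=-h+h(h-1)\,y^\top Fy$, which gives \eqref{eq:sample}.

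Let $U=\{i:Q_{ii}\ge\delta_i^2/2\}$. Split a nonzero $y\ge0$ as $y=u+v$, with $u$ supported in $U$ and $v$ supported outside $U$. Put $s=\delta^\top u$ and $t=\delta^\top v$, so that $(s,t)\ne(0,0)$.

Entrywise we have $F'\le F-(\beta-1)Q\le F$. Hence $u^\top F'v\le st$. Moreover $u^\top Qu\ge\frac12\sum_i\delta_i^2u_i^2\ge s^2/(2N)$, so
\[
u^\top F'u\le s^2-\frac{\beta-1}{2N}\,s^2\le-\Bigl(\frac12+\frac1\gamma\Bigr)s^2.
\]

For $i\notin U$ we have $H_{ii}\le F_{ii}+Q_{ii}\le-\delta_i^2/2$. So for $i,j\notin U$ we have $H_{ij}\le-(\delta_i^2+\delta_j^2)/4\le-\delta_i\delta_j/2$. Entrywise, $F'\le F/\alpha+(1-1/\alpha)H$. Together with \eqref{eq:sample}, this yields
\[
v^\top F'v\le\frac{t^2}{\alpha(h-1)}-\frac{\alpha-1}{2\alpha}\,t^2\le-\gamma t^2.
\]
Combining the three estimates,
\[
y^\top F'y\le-\Bigl(\frac12+\frac1\gamma\Bigr)s^2+2st-\gamma t^2=-\frac{s^2}2-\frac{(s-\gamma t)^2}\gamma<0.
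\]
This proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:limits}
A language $\Lambda$ belongs to \NP{} if it has
\begin{enumerate}
\item a fully robust reduction to \textsc{ess}, or
\item an $(\alpha,\beta)$-robust reduction to \textsc{ess} with $\alpha>1$ fixed and $\beta\ge c_\alpha N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a rational matrix $W$, call a set $S$ a \emph{candidate} if it is the support of an equilibrium $x$, and $z^\top Wz<0$ for all nonzero $z$ supported in $S$ with coordinate sum zero. By Lemma~\ref{lem:cone}, the support of an ESS is a candidate. The definiteness condition can be tested in polynomial time. It implies that the square linear system $W_{SS}x_S=\nu\mathbf1$, $x(S)=1$, in the unknowns $x_S$ and $\nu$, is nonsingular. So in polynomial time we can recover $x$ from $S$ and test whether $S$ is a candidate.

\paragraph{Part 1.}
This is essentially the certificate for a regular ESS from~\cite{EL}. Let $W$ be the matrix of the midpoints of the intervals. Guess a set $S$, and accept if it is a candidate. On a yes-instance, $W$ has an ESS, so some guess is accepted.

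Conversely, let $S$ be a candidate with equilibrium $x$. Slightly decrease the entries $W_{ij}$ with $i\notin S$ and $j\in S$, within their intervals. In the new game $\ext(x)=S$, so $x$ is an ESS by Lemma~\ref{lem:cone}. By robustness, the instance is in $\Lambda$.

\paragraph{Part 2.}
Let $A$ be the output of the reduction. Let $W\in\Rel(A;\alpha,\beta)$ be obtained from $A$ by multiplying all positive entries by $\alpha$. For a candidate $S$ with equilibrium $x$, put $T=\ext(x)\setminus S$. For $y\in\mathbb{R}^T$ consider
\begin{equation}\label{eq:schur}
\max\Bigl\{z^\top Wz\ :\ \supp(z)\subseteq S\cup T,\ \ \sum_iz_i=0,\ \ z_T=y\Bigr\}.
\end{equation}
The objective is a strictly concave quadratic on the feasible affine space. So the maximiser exists, is unique, and depends linearly on $y$. The maximum therefore equals $y^\top Fy$ for a symmetric rational matrix $F$, which linear algebra computes in polynomial time. By Lemma~\ref{lem:cone},
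\begin{equation}\label{eq:criterion}
x\text{ is an ESS}\iff y^\top Fy<0\text{ for every nonzero }y\ge0.
\end{equation}

The verifier guesses $S$. It accepts if $S$ is a candidate and $y^\top Fy<0$ for all nonzero $y\ge0$ with at most $h$ nonzero coordinates. To test the last condition, it checks for every nonempty $J\subseteq T$ with $|J|\le h$ that the linear system
\[
F_{JJ}\,y_J=\nu\mathbf1,\qquad y_J\ge0,\qquad y(J)=1,\qquad\nu\ge0
\]
is infeasible. This test is correct because a solution has $y_J^\top F_{JJ}y_J=\nu\ge0$, while a maximiser of the form on a face of the simplex, if its value is nonnegative, solves the system for its own support. Since $h$ is constant, the test takes polynomial time. On a yes-instance, $W$ has an ESS, and its support is accepted by \eqref{eq:criterion}.

Conversely, suppose that $S$ is accepted. Write $W_{TT}=W^+-W^-$, where $W^+$ and $W^-$ are the entrywise positive and negative parts. Let $P$ and $Q$ be the symmetric parts of $W^+$ and $W^-$, and put $H=F-P+Q$. The block $W_{TT}$ contributes exactly $y^\top(P-Q)y$ to the objective in \eqref{eq:schur}, so $H$ does not depend on this block. For $y=e_i-e_j$ with $i,j\in T$, the vector $z$ with $z_S=0$ and $z_T=y$ is feasible in \eqref{eq:schur}. Hence $y^\top Hy\ge0$, that is, $2H_{ij}\le H_{ii}+H_{jj}$.

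Obtain $W'$ from $W$ by dividing the positive entries of $W_{TT}$ by $\alpha$ and multiplying its negative entries by $\beta$. Then $W'\in\Rel(A;\alpha,\beta)$. The columns of $S$ have not changed, so $S$ is a candidate for $W'$ with the same $x$ and $T$. For $W'$, the matrix defined by \eqref{eq:schur} is $H+P/\alpha-\beta Q$. By Lemma~\ref{lem:local} and \eqref{eq:criterion}, $x$ is an ESS of $W'$. By robustness, the instance is in $\Lambda$. \qed
\end{proof}

\section{Our Main Result}\label{sec:main}

The preceding sections combine into the following theorem.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1/3)$, and let $N$ denote the number of pure strategies.
\begin{enumerate}
\item[(a)] There is a robust reduction from a \SigP-complete problem to \textsc{ess}, with three classes of entries, that is valid for all class values $\tau,\lambda,\rho$ with $\tau,\lambda<\rho$. It stays valid when each $\tau$-entry is chosen separately in $(-\infty,\rho)$.
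\item[(b)] If $\alpha\beta\le N^{1/3-\varepsilon}$, there is an $(\alpha,\beta)$-robust reduction from a \SigP-complete problem to \textsc{ess}.
\item[(c)] If $\alpha\beta\le N^{1-\varepsilon}$, there is an $(\alpha,\beta)$-robust reduction from a \coNP-complete problem to \textsc{ess}. Its zero entries, the only ones that are not perturbed, form a single row and a single column.
\item[(d)] Suppose that $\NP\ne\coNP$. Then no \coNP-hard problem has an $(\alpha,\beta)$-robust reduction to \textsc{ess} with $\alpha>1$ fixed and $\beta\ge\bigl(4+\frac{8\alpha}{\alpha-1}\bigr)N$, and none has a fully robust reduction.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:three}.

For (b), apply Theorem~\ref{thm:labelled} to the labelled graph and the integer $d$ of Lemma~\ref{lem:gap}. The order $N$ does not depend on $\alpha$ and $\beta$, so we can compute $N$, then $\alpha$ and $\beta$, and then $A$, all in polynomial time.

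For (c), take a graph from Theorem~\ref{thm:clique} with a rational $\theta\in(0,\varepsilon/3]$. Regard it as a labelled graph with $n=0$, so that $N=|V|+4$, and let $d=\lfloor|V|^\theta\rfloor$. When $|V|$ exceeds a constant,
\[
3\alpha\beta d\le3(|V|+4)^{1-\varepsilon}|V|^\theta\le|V|^{1-\theta}.
\]
Smaller graphs can be solved directly and replaced by a large complete or edgeless graph. By Theorem~\ref{thm:labelled}, every matrix of $\Rel(A;\alpha,\beta)$ has an ESS if $\omega(G)\le|V|^\theta$, and none has an ESS if $\omega(G)\ge|V|^{1-\theta}$. There are no literals, so the zeros of $A$ are exactly the row and the column of $a$.

Part (d) follows from Theorem~\ref{thm:limits}, since a \coNP-hard language in \NP{} would give $\NP=\coNP$. \qed
\end{proof}

Taking $\alpha=2$ and $\beta=20N$ in (d) shows that the bound $N^{1-\varepsilon}$ in (c) cannot be replaced by $40N$, unless $\NP=\coNP$. The condition $\alpha>1$ in (d) is needed: with $(\tau,\lambda,\rho)=(-1,0,1)$, the reduction in (a) is $(1,\beta)$-robust for every $\beta$.

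\section{Conclusions and Further Work}\label{sec:conclusions}

The \SigP-hardness of \textsc{ess} does not depend on special payoff values. Any two distinct values suffice, and every nonzero payoff may independently be wrong by a small power of the number of strategies. What hardness beyond \NP{} does require, unless $\NP=\coNP$, is that some entries be exempt from independent perturbation.

Under the same assumption, and for fixed $\alpha>1$, robust \coNP-hardness ends between $\beta=N^{1-\varepsilon}$ and $\beta=O(N)$. For \SigP-hardness we have only placed the critical exponent between $1/3$ and $1$, and determining it is open. Also, the matrices of Section~\ref{sec:independent} have nonzero entries of polynomially different magnitudes. We do not know the exact complexity under independent relative perturbations when the ratios of these magnitudes are bounded by a constant.

\end{document}
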